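# Attainable Knowledge and Kripke Completeness in the Constructible Universe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao showed that knowledge attainable from finitely many pieces of evidence obeys the logic S4. We ask whether their semantics can express every stronger theory of knowledge that Kripke semantics can. The answer is negative if $V=L$, or merely if every countable set of ordinals is contained in a set that is countable in $L$. Under this assumption there is a partial order whose logic lies between S4 and S5 and is not the logic of any class of evidence frames, or even of any class of regular topological spaces. In contrast, we prove in ZFC that the logic of every partial order, and of every $T_D$-space, is the logic of a totally separated, hence Hausdorff, space.

## 1 Introduction

Since Hintikka, theories of knowledge have been compared by the conditions they place on an accessibility relation. Such a relation records what an agent knows, but not how she came to know it. An evidence-based semantics supplies this missing part. In the semantics of Naumov and Tao [10], each piece of evidence is an equivalence relation on worlds, and a statement is *attainably known* if finitely many pieces of evidence guarantee it.

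They proved that the laws of attainable knowledge are those of S4, the logic of all reflexive and transitive relations. Thus, the two semantics agree on the weakest theory. This paper studies whether they also agree on the stronger ones.

### 1.1 Logics between S4 and S5

Several proposed logics of knowledge lie strictly between S4 and S5. Examples are Stalnaker's S4.2 [11] and the logic S4.4, which Naumov and Tao discuss. Their extra axioms fail in some evidence models. A supporter of such a logic can still hope to restrict attention to the bodies of evidence that validate it. The question is whether this restriction can force her to accept further laws.

> *Is every Kripke complete logic between S4 and S5 the logic of attainable knowledge over some class of evidence frames?*

We place no bound on the number of worlds or of pieces of evidence.

### 1.2 Grand Hotel Example

Take Hilbert's hotel, the running example of [10], and assume that it has finitely many guests. A piece of evidence is the inspection of one room. If there are at least $n$ guests, this can be attainably known, but no upper bound can. So counting the guests maps the worlds onto the Kripke frame $(\omega,\le)$ in a way that respects knowledge.

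The hotel has more structure than this frame. Whatever has been observed so far, some further finite inspection has a possible outcome that excludes "there are at most $n$ guests". Moreover, the agent can always tell *whether or not* that outcome has occurred. A sufficiently generic sequence of such outcomes finds infinitely many guests, so it describes no world of the model. In set-theoretic terms, it is a Cohen real.

Every evidence frame that imitates an ascending chain produces a generic object in this way. We design a Kripke frame whose logic says so much about the generic extension that, under a covering assumption, the object cannot exist.

### 1.3 Topological Semantics

Evidence semantics is a special case of the topological semantics of McKinsey and Tarski [9]. Evidence frames correspond to spaces with a base of clopen sets. Such spaces are regular, although they may contain indistinguishable points.

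Some extensions of S4 are incomplete for Kripke frames [5] and even for arbitrary spaces [6]. Those examples do not bear on our question, which concerns Kripke complete logics. If valuations may be restricted to a subalgebra, then every extension of S4 is complete over the Cantor space [3]. Here all valuations are allowed.

The closest earlier work is by G. Bezhanishvili, N. Bezhanishvili, Lucero-Bryan, and van Mill. In [1] they determine which extensions of S4.3 are logics of Tychonoff spaces. The obstruction there comes from proper clusters and the closedness of points, so it is already present for $T_1$-spaces. In [2] they show that the logic of the four-element Boolean lattice is the logic of a *normal* space if and only if a measurable cardinal exists. Evidence frames need not be normal. We know of no earlier Kripke complete logic that has been shown, under any consistent hypothesis, to be incomplete for regular spaces in the present sense.

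### 1.4 Main Results

Let $L$ be the constructible universe. We use the following hypothesis.

**(C)** *Every countable set of ordinals is contained in a set that belongs to $L$ and is countable in $L$.*

It holds in $L$ and in every proper forcing extension of $L$.

Our main result, Theorem 2, answers the question negatively under (C). The counterexample is the logic of a single partial order, and it is incomplete for regular spaces, hence also for Tychonoff spaces. In particular, ZFC, if consistent, cannot prove a positive answer. Theorem 1, proved in ZFC, shows that regularity is responsible: the logic of any partial order is the logic of a Hausdorff space.

The proof of Theorem 2 uses a chain of type $\omega^3$. Intervals of type $\omega$ make the natural numbers of a generic model standard. Intervals of type $\omega^2$ put all generic reals into that model, and the whole chain does the same for subsets of $\omega_1$. Jensen's covering theorem then conflicts with regularity.

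Coding higher-order structure in a Kripke frame goes back to Thomason [12]. The ladder that we use to name sets is a variant of the one in Fine's frame [5]. For forcing, complete Boolean algebras, and covering we refer to [7, 8].

### 1.5 Outline

Section 2 gives the syntax and semantics. Section 3 proves the positive result. Section 4 states the main theorem and reduces it to a language with constants. Section 5 constructs the frame, and Section 6 proves incompleteness. Section 7 concludes.

## 2 Syntax and Semantics

Formulae are built from propositional variables by Boolean connectives and the modality $\mathsf A$. We write $\Diamond$ for $\neg\mathsf A\neg$.

**Definition 1.** An *evidence frame* is a set $W$ with a family $\{\sim_e\}_{e\in E}$ of equivalence relations. Given a valuation, $w\Vdash\mathsf A\varphi$ if there is a finite $F\subseteq E$ such that $\varphi$ holds at every world that is $\sim_e$-equivalent to $w$ for all $e\in F$.

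In a topological space, $\mathsf A$ denotes interior and $\Diamond$ denotes closure, written $\operatorname{cl}$. A partial order is viewed as the space whose open sets are the upward closed sets. This gives its usual Kripke semantics, and $\operatorname{cl}Q$ is the downward closure of $Q$.

The *logic* of a frame or a space $X$, written $\operatorname{Log}X$, is the set of formulae true at all points under all valuations. The logic of a class is the intersection of the logics of its members.

**Definition 2.** A space is

1. $T_D$ if each point $y$ has an open neighbourhood $N$ such that $N\setminus\{y\}$ is open;
2. *totally separated* if any two distinct points are separated by a clopen set;
3. *regular* if each point outside a closed set $K$ has an open neighbourhood whose closure misses $K$.

Partial orders and $T_1$-spaces are $T_D$. Totally separated spaces are Hausdorff. We do not require regular spaces to be $T_0$.

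**Lemma 1.** *Every evidence frame carries a regular topology in which $\mathsf A$ denotes interior.*

*Proof.* Take as a base the finite intersections of equivalence classes. Each class is clopen, because its complement is a union of classes. A space with a base of clopen sets is regular. ⊠

## 3 Totally Separated Spaces

**Theorem 1.** *For every $T_D$-space $Y$ there is a totally separated space $X$ with $\operatorname{Log}X=\operatorname{Log}Y$.*

*Proof.* For $Q\subseteq Y$, let $\operatorname{pun}Q$ be the set of points $y$ such that $Q\cup\{y\}$ is a neighbourhood of $y$. This operation preserves finite intersections, and $\operatorname{int}Q=Q\cap\operatorname{pun}Q$. Because $Y$ is $T_D$, we also have $\operatorname{pun}\operatorname{int}Q=\operatorname{pun}Q$.

*The points.* Let $\lambda\ge|Y|$ be infinite. Let $\mathbb B$ be the Boolean completion of the tree of binary sequences of length less than $\lambda^+$. Any $\lambda$ pairwise compatible sequences have a common extension. Hence, given $\lambda$ elements of $\mathbb B$, densely many nonzero elements lie below or are disjoint from each of them.

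Identify $\mathbb B$ with the clopen algebra of its Stone space. The tree has $2^\lambda$ nodes, and each node, as a clopen set, has at least $2^\lambda$ points. By recursion we can therefore choose pairwise disjoint dense subsets $X_y$, $y\in Y$, of the Stone space. Let $X$ be their union. Sikorski's extension theorem [8] says that a homomorphism from a subalgebra into a complete Boolean algebra extends to the whole algebra. It gives homomorphisms $h_y:\mathcal P(X_y)\to\mathbb B$ with $h_y(b\cap X_y)=b$ for all $b\in\mathbb B$.

*The topology.* For $C\subseteq X$ put $C_y=h_y(C\cap X_y)$. A nonzero $c\in\mathbb B$ *decides* $C$ if, for each $y$, either $c\le C_y$ or $c\wedge C_y=0$. In that case put $C/c=\{y\mid c\le C_y\}$. The elements that decide any finitely many given sets are dense. Define
$$C^y=\bigvee\{c\mid c\text{ decides }C\text{ and }y\in\operatorname{pun}(C/c)\},\qquad \operatorname{Int}C=\bigcup_{y\in Y}(C\cap X_y\cap C^y).$$

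Suppose that $c$ decides $C$. Compatible deciding elements yield the same subset of $Y$. Thus $c\le C^y$ if $y\in\operatorname{pun}(C/c)$, and $c\wedge C^y=0$ otherwise. Since $(\operatorname{Int}C)_y=C_y\wedge C^y$, the element $c$ also decides $\operatorname{Int}C$, and
$$(\operatorname{Int}C)/c=\operatorname{int}(C/c).\tag{1}$$
By density, $X^y=1$, $(C\cap D)^y=C^y\wedge D^y$, and $(\operatorname{Int}C)^y=C^y$. Hence $\operatorname{Int}$ is the interior operator of a topology on $X$. For $b\in\mathbb B$ we have $(b\cap X)^y\ge b$, so $b\cap X$ is open. Therefore $X$ is totally separated.

*The logic.* The map $Q\mapsto\bigcup_{y\in Q}X_y$ is a Boolean embedding that commutes with interior. Thus $\operatorname{Log}X\subseteq\operatorname{Log}Y$.

Conversely, let $\varphi$ be true at $x\in X_y$ under some valuation. Write $[\chi]$ for the truth set of $\chi$. The point $x$ is an ultrafilter of $\mathbb B$. So there is a $c$ that decides $[\chi]$ for every subformula $\chi$ of $\varphi$ and satisfies
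$$c\le[\chi]^y\iff x\in[\chi]^y.$$
By (1), under the valuation $p\mapsto[p]/c$ on $Y$, each subformula $\chi$ has truth set $[\chi]/c$.

Change this valuation at $y$ alone, making the variables true at $y$ those true at $x$. Choose an open $N\ni y$ with $N\setminus\{y\}$ open. The change does not affect truth in $N\setminus\{y\}$. Hence $\mathsf A\chi$ now holds at $y$ exactly when $\chi$ holds at $y$ and $y\in\operatorname{pun}([\chi]/c)$. The last condition is equivalent to $x\in[\chi]^y$. By induction, $x$ and $y$ satisfy the same subformulae of $\varphi$. Thus $\varphi$ is satisfiable in $Y$. ⊠

## 4 Named Sets

**Theorem 2.** *Assume (C). There are a partial order $\mathfrak F$ and a formula $\theta$ such that*

1. $\mathrm{S4}\subseteq\operatorname{Log}\mathfrak F\subseteq\mathrm{S5}$;
2. *$\theta$ is satisfiable in $\mathfrak F$;*
3. *$\theta$ is not satisfiable in any regular space that validates $\operatorname{Log}\mathfrak F$.*

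*Consequently, $\operatorname{Log}\mathfrak F$ is not the logic of any class of regular spaces or of any class of evidence frames.*

The proof occupies Sections 4 to 6. We first show that countably many constants may be added to the language.

Let $P$ be a partial order and $\mathcal Q$ a countable family of downward closed subsets of $P$. An *expression* is built from set variables and constants for the members of $\mathcal Q$ by Boolean operations and $\operatorname{cl}$.

**Definition 3.** A *copy* of $(P,\mathcal Q)$ is a space $X$ with a subset $Q^X$ for each $Q\in\mathcal Q$, satisfying the following *transfer* property: every inclusion between expressions that holds in $P$ for all values of the variables also holds in $X$ for all values of the variables.

**Lemma 2.** *Let $Q_*\in\mathcal Q$ be nonempty. There are a partial order $\mathfrak F$ with $\operatorname{Log}\mathfrak F\subseteq\mathrm{S5}$ and a formula $\theta$ satisfiable in $\mathfrak F$ with the following property. Every space that validates $\operatorname{Log}\mathfrak F$ and satisfies $\theta$ has a subspace $X$ that is a copy of $(P,\mathcal Q)$ with $Q_*^X\ne\varnothing$.*

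*Proof.* List $\mathcal Q\cup\{P\}$ as $Q_0,Q_1,\dots$, with $Q_0=\dots=Q_4=P$. Add to $P$ new points $b_n,c_n$ for $n\in\omega$, and $m_0,\dots,m_5$. Take the order generated by that of $P$ and the relations
$$p<b_n\ \ (p\in Q_n),\qquad b_n<c_n,\qquad c_k<c_n\ \ (k\ge n+2),$$
$$c_0<m_0,m_1,\qquad c_1<m_0,m_2,\qquad c_2<m_3,\qquad b_n<m_4,\qquad p<m_5\ \ (p\in P).$$
Call this the main part. Let $\mathfrak F$ be its disjoint union with the chain $(\omega,\le)$. The chain maps p-morphically onto every finite cluster, so $\operatorname{Log}\mathfrak F\subseteq\mathrm{S5}$.

The *flag* of a point $w$ of the main part is $\{i\mid w\le m_i\}$. The flags of $c_0,c_1,c_2,c_3$ are $01$, $02$, $013$, $012$, and all later $c_n$ have flag $0123$. The flag of $b_n$ is that of $c_n$ with $4$ added. The points of $P$ have flag $012345$, and the flags of the points $m_i$ are the singletons.

Let $\mathcal S$ be the family of these seventeen flags. The numbers $0,\dots,5$ belong to $12,10,8,6,7,2$ of its members, respectively. Thus only the identity permutation preserves $\mathcal S$.

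Fix variables $q_0,\dots,q_5$ and put
$$\varphi_i=\Diamond\mathsf A\Big(q_i\wedge\bigwedge_{j\ne i}\neg q_j\Big),\qquad \psi_s=\bigwedge_{i\in s}\varphi_i\wedge\bigwedge_{i\notin s}\neg\varphi_i,\qquad \psi=\bigwedge_{s\in\mathcal S}\Diamond\psi_s.$$
The valuation $q_i\mapsto\{m_i\}$ makes $\psi$ true on $P$.

Consider any valuation on $\mathfrak F$ under which $\psi$ is true somewhere. No two of the formulae $\varphi_i$ hold together on the chain. In the main part, $\varphi_i$ holds exactly below those maximal points that satisfy $q_i$ and no other $q_j$. Hence there is a permutation $\sigma$ such that $\varphi_i$ holds there exactly below $m_{\sigma(i)}$. The truth of $\psi$ implies that $\sigma$ preserves $\mathcal S$, so $\sigma$ is the identity. In particular, $\psi$ defines $P$.

Let $\psi^c$ be the disjunction of the $\psi_s$ over the flags of the points $c_n$, and define $\psi^b$ likewise. Put $\chi_0=\psi_{01}$, $\chi_1=\psi_{02}$, and
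$$\chi_{n+2}=\psi^c\wedge\Diamond\chi_n\wedge\neg\chi_n\wedge\neg\Diamond\chi_{n+1},\qquad \chi'_n=\psi^b\wedge\Diamond\chi_n\wedge\neg\Diamond\chi_{n+1}\wedge\neg\Diamond\chi_{n+2}.$$
Each of $c_k\le c_n$ and $b_k\le c_n$ holds exactly when $k=n$ or $k\ge n+2$. Hence $\chi_n$ defines $\{c_n\}$ and $\chi'_n$ defines $\{b_n\}$. Therefore $\psi\wedge\Diamond\chi'_n$ defines $Q_n$.

Translate each expression $t$ into a formula $t^*$. A set variable becomes $\psi\wedge p$, with its own new variable $p$. The constant $Q_n$ becomes $\psi\wedge\Diamond\chi_n'$. Intersection becomes conjunction, while complement and closure become $\psi\wedge\neg t^*$ and $\psi\wedge\Diamond t^*$.

If $t_1\subseteq t_2$ holds in $P$ for all values of the variables, then $t_1^*\to t_2^*$ is valid in $\mathfrak F$. This follows from the preceding paragraphs when $\psi$ is true somewhere. Otherwise $t_1^*$ is false everywhere.

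Let $\theta$ be the translation of $Q_*$. In a space that validates $\operatorname{Log}\mathfrak F$, fix a valuation satisfying $\theta$. Let $X$ be the truth set of $\psi$, and interpret each constant by the truth set of its translation. The translation computes expressions in the subspace $X$, so $X$ is the required copy. ⊠

If $C\subseteq P$ is order-convex, then $\operatorname{cl}C$ and $\operatorname{cl}C\setminus C$ are downward closed, and $C$ is their difference. We can therefore *name* any countably many convex sets by putting these downward closed sets into $\mathcal Q$.

## 5 The Frame

Let $H_{\omega_2}$ be the set of sets of hereditary cardinality at most $\aleph_1$. Fix a well-order $\prec$ of it and put $\mathfrak A=(H_{\omega_2},\in,\prec)$. From now on, *definable* means definable in $\mathfrak A$ without parameters. The structure $\mathfrak A$ has definable Skolem functions.

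A *real* is a subset of $\omega$. Let $I=\mathcal P(\omega)\cap L$, and let $\Omega$ be the countable ordinal $\omega^3$. The set $I$ and every ordinal below $\Omega$ are definable.

The following device lets an expression recognise the values of its variables.

**Definition 4.** A *reader* for sets of points $H_1,\dots,H_m$, not necessarily distinct, consists of new points
$$u_{i,t},\ v_{i,t}\quad(1\le i\le m,\ t\subseteq H_i),\qquad w_{\bar t}\quad(\bar t=(t_1,\dots,t_m),\ t_i\subseteq H_i),$$
with the relations
$$w_{\bar t}<u_{i,t_i},v_{i,t_i},\qquad u_{i,t}<h\ \ (h\in t),\qquad v_{i,t}<h\ \ (h\in H_i\setminus t).$$
Write $U_i,V_i,W$ for the sets of points $u_{i,t},v_{i,t},w_{\bar t}$. The expression of the reader is
$$\operatorname{rd}(T_1,\dots,T_m)=W\setminus\bigcup_i\Big(\operatorname{cl}\big(U_i\cap\operatorname{cl}(H_i\setminus T_i)\big)\cup\operatorname{cl}\big(V_i\cap\operatorname{cl}(H_i\cap T_i)\big)\Big).$$

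**Definition 5.** The order $P$ is generated in three steps.

1. *The chain.* Take points $y_\alpha$, $\alpha<\Omega$, ordered as their indices.

2. *The blocks.* For each $\beta<\Omega$, add a set $Z_\beta=\{z_{\beta,l}\mid l\in\omega\}$ and a reader for $Z_\beta$. Denote its expression by $\operatorname{rd}_\beta$ and its set $W$ by $E_\beta=\{e_{\beta,s}\mid s\subseteq\omega\}$. Put $y_\beta$ below every point of $E_\beta$, and $y_{\beta+1}$ above every point of $Z_\beta$.

   The sets $Z_\beta$ and $E_\beta$ are the *layers of block $\beta$*. The *content* of a set $T$ on $Z_\beta$ is $\{l\mid z_{\beta,l}\in T\}$. Its content on $E_\beta$ is $\{s\in I\mid e_{\beta,s}\in T\}$. Contents are elements of $\mathfrak A$.

3. *The tests.* Consider a nonempty finite list of layers, and let $\beta$ be the least index of their blocks. A *test* on this list is a definable function $f$ from tuples of contents on these layers to ordinals $\le\beta+1$. For each list and each test on it, add a new reader for the list, with expression $\operatorname{rd}_f$. Put $y_\alpha<w_{\bar t}$ for all $\alpha<f(\bar t)$, where $f(\bar t)$ is the value of $f$ at the contents of $\bar t$.

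There are countably many tests.

Assign ranks in the lexicographically ordered set $\Omega\times6$ as follows.

| Points | Rank |
|---|---|
| $y_\beta$ | $(\beta,0)$ |
| $W$ of a test whose least block is $\beta$ | $(\beta,1)$ |
| $U_i,V_i$ of such a test | $(\beta,2)$ |
| $E_\beta$ | $(\beta,3)$ |
| $U_1,V_1$ of the reader of block $\beta$ | $(\beta,4)$ |
| $Z_\beta$ | $(\beta,5)$ |

**Lemma 3.** *$P$ is a partial order. In $P$, the value of the expression of any reader at $T_1,\dots,T_m$ is the singleton $\{w_{\bar t}\}$ with $t_i=T_i\cap H_i$. For the reader of a test $f$, we have $y_\alpha\le w_{\bar t}$ if and only if $\alpha<f(\bar t)$.*

*Proof.* Every generating relation strictly increases rank. So $P$ is a partial order, and points of equal rank are incomparable.

A point strictly above $w_{\bar t}$ lies at or above one of the points $u_{i,t_i},v_{i,t_i}$. By rank, these are the only points of the sets $U_i,V_i$ above $w_{\bar t}$. In the same way, the points of $H_i$ above $u_{i,t}$ form $t$, and those above $v_{i,t}$ form $H_i\setminus t$. Thus $w_{\bar t}\in\operatorname{rd}(\bar T)$ exactly when $t_i\subseteq T_i$ and $(H_i\setminus t_i)\cap T_i=\varnothing$ for all $i$.

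For a test, the only generating relations that end at $w_{\bar t}$ start at the points $y_\gamma$ with $\gamma<f(\bar t)$. This gives the last claim. ⊠

We name the sets $\{y_\alpha\}$, $\{z_{\beta,l}\}$, $Z_\beta$, and the sets $U_i,V_i,W$ of all readers. For $\alpha<\Omega$ we also name the set $J_\alpha$ of points whose rank has first coordinate in $[\alpha,\alpha+\omega)$. These are countably many convex sets. Let $\mathcal Q$ be the resulting family. Obtain $\mathfrak F$ and $\theta$ from Lemma 2 with $Q_*=\{y_0\}$.

## 6 Incompleteness

Subspaces of regular spaces are regular. It therefore suffices to derive a contradiction from (C) and the existence of a regular copy $X$ of $(P,\mathcal Q)$ with $\{y_0\}^X\neq\varnothing$. Fix such a copy. Hypothesis (C) is first used in Lemma 12, and regularity in Lemma 13.

We keep the names of subsets of $P$ for their counterparts in $X$. In $X$, put
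$$Y_\alpha=\{y_\alpha\}^X,\quad K_\alpha=\operatorname{cl}Y_\alpha,\quad Z_{\beta,l}=\{z_{\beta,l}\}^X,\quad E_{\beta,s}=\operatorname{rd}_\beta\Big(\bigcup_{l\in s}Z_{\beta,l}\Big)\quad(s\subseteq\omega).$$

**Lemma 4.**

1. *If $\alpha<\beta$, then $K_\alpha\subseteq K_\beta$ and $K_\alpha\cap Y_\beta=\varnothing$.*
2. *The closure of a relatively open subset of $K_\alpha$ is clopen in $K_\alpha$.*
3. *For fixed $\beta$, the sets $Z_{\beta,l}$ are pairwise disjoint, and so are the sets $E_{\beta,s}$. Each set $D$ of either kind satisfies $K_\beta\subseteq\operatorname{cl}D\subseteq K_{\beta+1}$.*

*Proof.* Part 1 transfers from $P$.

By transfer, for every $U$ the closed sets $\operatorname{cl}(U\cap Y_\alpha)$ and $\operatorname{cl}(Y_\alpha\setminus U)$ partition $K_\alpha$. If $U$ is open in $K_\alpha$, the first of them is $\operatorname{cl}U$. This proves part 2.

In part 3, the claims about $Z_{\beta,l}$ transfer directly. So do the inclusions $K_\beta\subseteq\operatorname{cl}\operatorname{rd}_\beta(S)\subseteq K_{\beta+1}$. Finally, transfer gives $E_\beta\subseteq\operatorname{cl}Z_{\beta,l}$ and
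$$\operatorname{rd}_\beta(S)\cap\operatorname{rd}_\beta(S')\cap\operatorname{cl}(S\cap Z_{\beta,l})\subseteq\operatorname{cl}(S'\cap Z_{\beta,l}).$$
For $l\in s\setminus s'$, these imply $E_{\beta,s}\cap E_{\beta,s'}=\varnothing$. ⊠

### 6.1 Truth Values

For a nonzero limit ordinal $\delta\le\Omega$, let $K_{<\delta}=\bigcup_{\alpha<\delta}K_\alpha$. Call $U\subseteq K_{<\delta}$ *$\delta$-open* if $U\cap K_\alpha$ is open in $K_\alpha$ for all $\alpha<\delta$. This is a topology on $K_{<\delta}$, at least as fine as the subspace topology. Let $\mathbb B_\delta$ be its algebra of clopen sets. It is nontrivial because $K_0\ne\varnothing$.

Since $Y_\beta$ is dense in $K_\beta$,
$$R\cap K_\alpha\subseteq\operatorname{cl}(R\cap Y_\beta)\qquad(R\in\mathbb B_\delta,\ \alpha\le\beta<\delta).\tag{2}$$

**Lemma 5.** *The $\delta$-closure of a $\delta$-open set is $\delta$-open. Hence $\mathbb B_\delta$ is a complete Boolean algebra.*

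*Proof.* Let $F$ be the $\delta$-closure of a $\delta$-open set, and let $U$ be the $\delta$-interior of $F$. Put $U'=\bigcup_{\alpha<\delta}\operatorname{cl}(U\cap K_\alpha)$. Then $U\subseteq U'\subseteq F$. The union is increasing, so Lemma 4(2) shows that $U'$ is $\delta$-open. Hence $U'=U$, which means that $U$ is $\delta$-closed. As $U$ contains the original set, $U=F$. The join of a family in $\mathbb B_\delta$ is the $\delta$-closure of its union. ⊠

**Definition 6.** An *argument in block $\beta$* is a pair $(H,T)$, where $H$ is a layer of block $\beta$ and $T\subseteq X$. Let $a_i=(H_i,T_i)$, $1\le i\le m$, be arguments in blocks $\ge\alpha$. Let $\Phi(x_1,\dots,x_m)$ be a first-order formula in the language of $\mathfrak A$. Let $f$ be the test on $H_1,\dots,H_m$ that takes the value $\alpha+1$ on contents satisfying $\Phi$, and $0$ on the others. Put
$$\|\Phi(\bar a)\|_\alpha=\operatorname{cl}\big(Y_\alpha\cap\operatorname{cl}\operatorname{rd}_f(\bar T)\big).$$

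We treat arguments as constant symbols. A sentence without constants is given a dummy argument. A *term* is a definable function applied to constants.

**Lemma 6.** *For arguments in blocks $\ge\alpha$, the following hold.*

1. *The map $\Phi\mapsto\|\Phi\|_\alpha$ is well defined on sentences, takes values clopen in $K_\alpha$, and respects the Boolean connectives. If $\Phi$ holds in $\mathfrak A$ of all possible contents, then $\|\Phi(\bar a)\|_\alpha=K_\alpha$.*
2. *If $\gamma\le\alpha$, then $\|\Phi\|_\gamma=\|\Phi\|_\alpha\cap K_\gamma$.*
3. *If $a=(Z_\beta,S)$ and $l\in\omega$, then $\|l\in a\|_\alpha=K_\alpha\cap\operatorname{cl}(S\cap Z_{\beta,l})$.*
4. *If also $b=(E_\beta,T)$, then $\|a\in b\|_\alpha=\|a\in I\|_\alpha\cap\operatorname{cl}(T\cap\operatorname{rd}_\beta(S))$.*

*Proof.* Evaluate the expression of Definition 6 in $P$, using one variable for each argument. By Lemma 3, its value is $\operatorname{cl}\{y_\alpha\}$ if the contents satisfy $\Phi$, and is empty otherwise. Therefore all the asserted equations hold in $P$, including independence of the way the arguments are listed. They transfer to $X$. Each value is closed, and its complement in $K_\alpha$ is the closed set $\|\neg\Phi\|_\alpha$. ⊠

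Thus, for $x\in K_\alpha$, the sentences $\Phi$ with $x\in\|\Phi\|_\alpha$ form a complete consistent extension of the theory of $\mathfrak A$. We call it the *theory of $x$ at $\alpha$*.

This theory may describe nonstandard natural numbers. The next lemma shows that each term for a natural number nevertheless has standard values on a dense set.

**Lemma 7.** *Let $\bar a$ be arguments in blocks $\ge\alpha+\omega$, and let $g$ be a definable function with values in $\omega$. Every nonempty $R\in\mathbb B_{\alpha+\omega}$ meets $\|g(\bar a)=l\|_{\alpha+n}$ for some $l,n\in\omega$.*

*Proof.* Write $a_i=(H_i,T_i)$. Consider the test $f=\alpha+g$ and the expression $N=J_\alpha\cap\operatorname{cl}\operatorname{rd}_f(\bar T)$. In $P$, the point $y_{\alpha+n}$ belongs to $N$ whenever the value of $g$ exceeds $n$. By transfer,
$$Y_{\alpha+n}\subseteq N\cup\bigcup_{l\le n}\|g(\bar a)=l\|_{\alpha+n}.\tag{3}$$

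For new variables $S_0,S_1$, let
$$B=(S_0\cap S_1)\cup(S_0\setminus\operatorname{cl}S_1)\cup(S_1\setminus\operatorname{cl}S_0)\cup\big((S_0\cup S_1)\setminus N\big).$$
We claim that $S_0\subseteq\operatorname{cl}B$ holds in $P$. A point of $S_0\setminus\operatorname{cl}B$ would start an infinite strictly ascending chain in $N$, alternating between $S_0$ and $S_1$. But if $k$ is the value of $g$, then all points of $N$ have rank in the finite set $[\alpha,\alpha+k)\times6$. This proves the claim, and the inclusion transfers to $X$.

Suppose that $R$ misses all the sets in the statement. In $X$, take
$$S_0=\bigcup_{n\text{ even}}(R\cap Y_{\alpha+n}),\qquad S_1=\bigcup_{n\text{ odd}}(R\cap Y_{\alpha+n}).$$
Lemma 4(1), together with (2) and (3), gives $B=\varnothing$. Hence $S_0=\varnothing$. By (2), $R=\varnothing$. ⊠

**Lemma 8.** *Let $d,d'$ be terms that always denote reals, with arguments in blocks $\ge\alpha+\omega$. If $\|l\in d\|_\gamma=\|l\in d'\|_\gamma$ for all $l\in\omega$ and all $\gamma<\alpha+\omega$, then $\|d=d'\|_\alpha=K_\alpha$.*

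*Proof.* By Lemma 6, the set $R=\bigcup_{\gamma<\alpha+\omega}\|d\ne d'\|_\gamma$ belongs to $\mathbb B_{\alpha+\omega}$. Let $g$ be the least element of the symmetric difference of $d$ and $d'$, or $0$ if they are equal. By assumption, $R$ misses every set $\|g=l\|_{\alpha+n}$. Lemma 7 gives $R=\varnothing$. ⊠

### 6.2 Generic Models

We now turn forcing names into arguments.

**Definition 7.** Let $\delta\le\Omega$ be a nonzero multiple of $\omega^2$. A *real name over $\delta$* is a family $\rho=(R_l)_{l\in\omega}$ in $\mathbb B_\delta$. A *set name over $\delta$* is a family $\tau=(R_s)_{s\in I}$ in $\mathbb B_\delta$. For $\beta<\delta$ they determine the arguments
$$\rho_\beta=\Big(Z_\beta,\ \bigcup_{l\in\omega}(R_l\cap Z_{\beta,l})\Big),\qquad \tau_\beta=\Big(E_\beta,\ \bigcup_{s\in I}(R_s\cap E_{\beta,s})\Big).$$
A name $\nu$ is *coherent* if, for each $\alpha<\delta$, we have $\|\nu_\beta=\nu_{\beta'}\|_\alpha=K_\alpha$ for all sufficiently large $\beta,\beta'<\delta$.

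For a real $s$, let $\check s$ be the real name with $R_l=K_{<\delta}$ for $l\in s$, and $R_l=\varnothing$ otherwise. The argument $\check s_\beta$ does not depend on $\delta$.

**Lemma 9.** *For names as in Definition 7, $\alpha\le\beta<\delta$, $l\in\omega$, and $s\in I$,*
$$\|l\in\rho_\beta\|_\alpha=R_l\cap K_\alpha,\qquad \|\check s_\beta\in\tau_\beta\|_\alpha=R_s\cap\|\check s_\beta\in I\|_\alpha.$$
*Moreover, $\|\rho_\beta=\rho_{\beta'}\|_\alpha=K_\alpha$ whenever $\alpha+\omega\le\beta,\beta'<\delta$. Thus every real name is coherent.*

*Proof.* Let $D$ be one of the sets in Lemma 4(3), and let $R\in\mathbb B_\delta$. Since $R\cap K_{\beta+1}$ is clopen in $K_{\beta+1}$, we have $\operatorname{cl}(R\cap D)=R\cap\operatorname{cl}D$. This set meets $K_\alpha$ in $R\cap K_\alpha$. The two equations now follow from Lemma 6(3,4) and the disjointness in Lemma 4(3).

The equality of $\rho_\beta$ and $\rho_{\beta'}$ follows from Lemma 8. It gives coherence because $\alpha<\delta$ implies $\alpha+\omega<\delta$. ⊠

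For coherent names $\bar\nu$ over $\delta$, define $\|\Phi(\bar\nu)\|\in\mathbb B_\delta$ by
$$\|\Phi(\bar\nu)\|\cap K_\alpha=\|\Phi(\bar\nu_\beta)\|_\alpha\quad\text{for all sufficiently large }\beta<\delta.$$
Coherence and Lemma 6 make this well defined.

We force with the nonempty elements of $\mathbb B_\delta$. All truth values are computed in the ground model $V$. As usual, statements about generic extensions abbreviate statements about the forcing relation.

**Lemma 10.** *Let $\delta\le\Omega$ be a nonzero multiple of $\omega^2$, and let $G$ be $\mathbb B_\delta$-generic. In $V[G]$ there is a transitive model $M$ of the theory of $\mathfrak A$, with an element $\nu^M$ for each coherent name $\nu$ over $\delta$, such that*

1. *$M\models\Phi(\bar\nu^M)$ if and only if $\|\Phi(\bar\nu)\|\in G$;*
2. *$\rho^M=\{l\mid R_l\in G\}$ for every real name $\rho=(R_l)$, and so $M$ contains all reals of $V[G]$;*
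3. *the definition of $I$, interpreted in $M$, yields $I$.*

*Proof.* The sentences whose value belongs to $G$ form a complete consistent extension of the theory of $\mathfrak A$. Using definable Skolem functions, take a model $M$ of it in which every element is the value of a term. This gives part 1.

*The natural numbers of $M$ are standard.* Each of them has the form $g(\bar\nu)$ for a definable function $g$ into $\omega$. Let $R\in\mathbb B_\delta$ be nonempty, and choose $\alpha<\delta$ with $R\cap K_\alpha\ne\varnothing$. Choose $\beta\ge\alpha+\omega$ beyond the point from which the names $\bar\nu$ agree on $K_{\alpha+\omega}$. Apply Lemma 7 to $R\cap K_{<\alpha+\omega}$ and $\bar\nu_\beta$. It shows that $R$ meets $\|g(\bar\nu)=l\|$ for some $l$. By genericity, one of these values belongs to $G$.

We may thus identify the reals of $M$ with subsets of $\omega$. Lemma 9 gives the equation in part 2. Since $\mathbb B_\delta$ is complete, every real of $V[G]$ has a real name.

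*The model $M$ is well founded.* Suppose that $V[G]$ contains a sequence with $M\models a_{n+1}\in a_n$ for all $n$. In $\mathfrak A$ every nonempty set is a surjective image of a set of reals. So $M$ has a function $\pi$ from a set of reals onto its transitive closure of $\{a_0\}$. Choose reals $s_n$ with $\pi(s_n)=a_n$. The real that codes the sequence $(s_n)$ belongs to $M$. As the natural numbers of $M$ are standard, $M$ satisfies that this real and $\pi$ determine an infinite descending $\in$-sequence. No such pair exists in $\mathfrak A$, a contradiction. Replace $M$ by its transitive collapse.

For part 3, every well-order in $\mathfrak A$ is isomorphic to an ordinal. Hence $M$, which contains all reals, contains all ordinals countable in $V[G]$. In particular, it contains all ordinals below $\omega_1^L$. The constructible hierarchy is absolute, and every constructible real appears before stage $\omega_1^L$. ⊠

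The next lemma applies these models for $\delta<\Omega$ to obtain coherence over $\Omega$.

**Lemma 11.** *Every set name $\tau=(R_s)_{s\in I}$ over $\Omega$ is coherent.*

*Proof.* The nonzero multiples $\delta$ of $\omega^2$ are cofinal in $\Omega$. Fix such a $\delta<\Omega$ and $\beta,\beta'\ge\delta$. It suffices to show that
$$R=\bigcup_{\gamma<\delta}\|\tau_\beta\ne\tau_{\beta'}\|_\gamma$$
is empty. Note that $R\in\mathbb B_\delta$.

Let $d$ be the term denoting the $\prec$-least element of the symmetric difference of $\tau_\beta$ and $\tau_{\beta'}$, or $\varnothing$ if they are equal. For all possible contents, $d$ denotes a member of $I$. Define a real name $\rho$ over $\delta$ whose $l$-th component is $\bigcup_{\gamma<\delta}\|l\in d\|_\gamma$. By Lemmas 9 and 8,
$$\|\rho_\eta=d\|_\gamma=K_\gamma\qquad(\gamma+\omega\le\eta<\delta).\tag{4}$$
Hence $\|\rho\in I\|$ is the unit of $\mathbb B_\delta$.

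Suppose that $R\neq\varnothing$, and apply Lemma 10 to a $\mathbb B_\delta$-generic $G$ containing $R$. We get $\rho^M\in I$, so $\rho^M=\check s^M$ for some $s\in I$. Thus $R\cap\|\rho=\check s\|$ belongs to $G$. It follows that, in $V$, there are $s\in I$ and a point $x\in R\cap\|\rho=\check s\|$.

Choose $\gamma<\delta$ with $x\in K_\gamma$, and take $\eta<\delta$ sufficiently large. By (4) and Lemma 9, applied to $\check s$ over $\Omega$, the theory of $x$ at $\gamma$ contains
$$d=\rho_\eta=\check s_\eta=\check s_\beta=\check s_{\beta'}.$$
It also contains $d\in I$ and $\tau_\beta\ne\tau_{\beta'}$. By the definition of $d$, it therefore contains exactly one of the sentences $\check s_\beta\in\tau_\beta$ and $\check s_{\beta'}\in\tau_{\beta'}$. But by Lemma 9, each of them belongs to this theory if and only if $x\in R_s$. This is a contradiction. ⊠

### 6.3 Covering

We use Jensen's covering theorem [4, 7]: if $0^\sharp$ does not exist, then every uncountable set of ordinals is contained in a constructible set of the same cardinality. We also use the fact that $0^\sharp$ does not exist if $\omega_1=\omega_1^L$ [7].

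**Lemma 12.** *If (C) holds in $V$, then it holds in $V[G]$ for every $\mathbb B_\Omega$-generic $G$.*

*Proof.* First, $\mathfrak A$ satisfies (C). A countable subset of $\omega_2$ is bounded by some $\xi<\omega_2$. Intersect a covering set given by (C) with $\xi$. The result and a constructible enumeration of it belong to $L_{\omega_2}$. Hence the model $M$ of Lemma 10 also satisfies (C).

By Lemma 11, each set name $\tau=(R_s)$ has a value $\tau^M$. By Lemmas 9 and 10, this value is $\{s\in I\mid R_s\in G\}$. Thus $M$ contains every subset of $I$ that lies in $V[G]$.

Now work in $V[G]$. Every countable ordinal belongs to $M$ and is countable there. By (C) in $M$, it is countable in $L$. Therefore $\omega_1=\omega_1^L$ and $|I|=\aleph_1$.

Every set of hereditary cardinality at most $\aleph_1$ is coded by a well-founded extensional relation on a subset of $I$. By pairing reals, this relation is coded by a subset of $I$, so it belongs to $M$. Such relations have transitive collapses in $\mathfrak A$, and hence in $M$. Thus $M$ contains every countable subset of $\omega_2$, together with an enumeration of it. It follows that (C) holds for subsets of $\omega_2$.

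Finally, let $a$ be any countable set of ordinals. By the covering theorem, $a\cup\omega_1$ is contained in a set of ordinals $b\in L$ of cardinality $\aleph_1$. The order type of $b$ is less than $\omega_2$, and its increasing enumeration belongs to $L$. Cover the preimage of $a$ under this enumeration by a set countable in $L$, and take the image of that set. ⊠

The last lemma is the general form of the observation in Section 1.2.

**Lemma 13.** *For each $\alpha<\Omega$, every nonempty $R\in\mathbb B_\Omega$ contains a nonempty element of $\mathbb B_\Omega$ disjoint from $K_\alpha$.*

*Proof.* By (2), $R$ contains a point $x\in Y_\beta$ for some $\beta>\alpha$. By Lemma 4(1), $x\notin K_\alpha$. Regularity gives an open $U\ni x$ with $\operatorname{cl}U\cap K_\alpha=\varnothing$. By Lemma 5, the $\Omega$-closure of $U\cap K_{<\Omega}$ belongs to $\mathbb B_\Omega$. It contains $x$ and is contained in $\operatorname{cl}U$. Intersect it with $R$. ⊠

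*Proof of Theorem 2.* For each $\alpha<\Omega$, use Lemma 13 to choose a maximal antichain $\mathcal A_\alpha$ of $\mathbb B_\Omega$ whose members miss $K_\alpha$. A generic filter selects one member of each $\mathcal A_\alpha$, hence countably many elements in all. Enumerate $\mathbb B_\Omega$ by ordinals in $V$ and apply Lemma 12. We obtain a nonempty $R\in\mathbb B_\Omega$ and a countable set $\mathcal C\subseteq\mathbb B_\Omega$ in $V$ such that $R$ forces all selected elements to belong to $\mathcal C$.

Choose $\alpha$ with $R\cap K_\alpha\neq\varnothing$. Enumerate $\mathcal C\cap\mathcal A_{\alpha+\omega}$, possibly with repetitions, as a real name $\rho=(R_l)_{l\in\omega}$. Every generic filter containing $R$ contains some $R_l$. By Lemma 10, it then contains $\|\rho\ne\varnothing\|$. Therefore
$$R\subseteq\|\rho\ne\varnothing\|.$$

On the other hand, every $R_l$ misses $K_{\alpha+\omega}$. By Lemmas 9 and 8, $\|\rho_\beta=\varnothing\|_\alpha=K_\alpha$ for all $\beta\ge\alpha+\omega$. Therefore
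$$K_\alpha\subseteq\|\rho=\varnothing\|.$$
These inclusions contradict $R\cap K_\alpha\ne\varnothing$.

So there is no regular copy with $\{y_0\}^X\ne\varnothing$. Lemma 2 now gives parts 1 to 3 of the theorem. The formula $\neg\theta$ does not belong to $\operatorname{Log}\mathfrak F$, but it is valid in every regular space that validates this logic. By Lemma 1, the same holds for evidence frames. ⊠

## 7 Conclusion

Under (C), there is a theory of knowledge between S4 and S5 that is determined by a partial order but by no class of evidence frames. Every evidence frame that validates the theory also validates a law outside it. By Theorem 1, the same theory is the logic of a totally separated space. Thus, under (C), regularity restricts the available logics, whereas the separation axioms between $T_D$ and total separation all yield the same logics.

The example carries over to the bimodal language of [10]. Interpret the omniscience modality on $\mathfrak F$ by the identity relation. The resulting logic is a Kripke complete extension of the system of Naumov and Tao. Under (C), it is not the logic of any class of evidence frames, because its $\mathsf A$-fragment is $\operatorname{Log}\mathfrak F$.

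We have not removed hypothesis (C), and we have not shown that a positive answer is consistent. The present argument does need an assumption that limits large cardinals. Prikry forcing leaves $H_{\omega_2}$ unchanged while adding a countable set of ordinals that no countable ground-model set covers. It remains open whether ZFC alone yields a counterexample, and whether a counterexample can be determined by a countable frame or be finitely axiomatizable.
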